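# THE COMPUTATIONAL PRICE OF STRUCTURAL ADAPTATION

Claude

*Autonomous unpublished manuscript*

We determine the order of the best computable rate of estimation in a multi-index regression model of fixed dimension $d$. If the link function has smoothness $s$ and the estimator may perform $n^t$ operations, this rate is $n^{-\kappa}$ with $\kappa$ of order $st(\log d)/d$ for large $d$, whatever the fixed effective dimension. The same law, with $s-1$ in place of $s$, governs the loss of information caused by estimating the index space. The risk bounds are unconditional. Their optimality is proved by a reduction, assuming that a standard worst-case lattice problem requires exponential quantum time. It holds already for a single index, uniform design and Gaussian errors.

*Key words and phrases.* Dimension reduction, multi-index model, structural adaptation, computational lower bound, lattice problems.

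## 1. Introduction

Consider $n$ independent observations from the regression model

$$Y_i=f(X_i)+\varepsilon_i,\qquad X_i\in[0,1]^d, \tag{1.1}$$

in which the regression function depends on only $m<d$ linear combinations of its arguments:

$$f(x)=g(Tx),\qquad TT^\top=I_m. \tag{1.2}$$

Neither the $m\times d$ matrix $T$ nor the *link function* $g$ is known. For a link of smoothness $s$, the structure (1.2) improves the minimax rate from Stone's (1982) $n^{-s/(2s+d)}$ to $n^{-s/(2s+m)}$, up to logarithms. Estimators that achieve this uniformly over the model search through $n^{O(md)}$ candidates for $T$, or solve a comparable global optimization problem; see Gaïffas and Lecué (2007), Goldenshluger and Lepski (2009) and Bach (2017).

Hristache, Juditsky, Polzehl and Spokoiny [(2001); henceforth HJPS] replaced this search by *structural adaptation*, an iteration that takes about $n^2$ operations in every dimension. It recovers the *index space* $\operatorname{Im}T^\top$ when the gradient of $f$ is sufficiently visible to a system of test functions chosen in advance. As HJPS point out, the ideal test functions depend on $f$. The guarantees for other direct methods, such as those of Xia, Tong, Li and Zhu (2002), Dalalyan, Juditsky and Spokoiny (2008) and Yuan, Xu, Kpotufe and Hsu (2023), also depend on the strength of the signal. This leaves a basic question. How much of the benefit of (1.2) can be obtained, under smoothness alone, at a cost whose exponent does not grow with $d$?

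We show that with $n^t$ operations the best rate is $n^{-\kappa}$, where for large $d$

$$\kappa\asymp\frac{s\,t\,\log d}{d}. \tag{1.3}$$

Thus the ambient dimension is reduced to about $d/(t\log d)$ rather than to $m$. The gain of a factor $\log d$ over Stone's exponent is available in almost linear time and for every design distribution. A larger order of gain would yield quantum algorithms of running time $2^{\delta N}$, for every $\delta>0$, for finding short vectors in all lattices of rank $N$. If no such algorithms exist, the minimax rate costs $n^{cd/\log d}$ operations, and exhaustive search is close to optimal.

Computational barriers for index models have been studied when $d\to\infty$ together with $n$. Song, Zadik and Bruna (2021) derived the hardness of learning periodic links from the lattice reduction of Bruna, Regev, Song and Tang (2021). Damian, Pillaud-Vivien, Lee and Bruna (2024) and Latourelle-Vigeant and Misiakiewicz (2026) give bounds for restricted classes of algorithms. These results do not concern rates in a fixed dimension. The work closest in spirit to ours is that of Brakerski, Stephens-Davidowitz and Vaikuntanathan (2021), who used worst-case lattice problems to show the optimality of block elimination for the average-case $k$-SUM problem.

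Our estimator adapts to regression the block elimination of Blum, Kalai and Wasserman (2003), its combination with boosting for arbitrary distributions by Kalai, Mansour and Verbin (2008), and the resampling device of Lyubashevsky (2005). All three were designed for learning parities. The lower bound rests on the quantum step and the coordinate guessing argument of Regev (2009). It also uses overlattices with a prescribed quotient [Gama, Izabachène, Nguyen and Xie (2016)], towers of lattices [Becker, Gama and Joux (2014)] and a rejection step in the manner of Brennan, Bresler and Huleihel (2018).

Section 2 explains the ideas and Section 3 defines the estimators. The results are stated in Section 4 and discussed in Section 5. Appendix A contains the proofs, and Appendix B the facts about lattices that they use.

## 2. Basic ideas

### 2.1. Cost and accuracy

Throughout, $1\le m<d$ and rational numbers $s,t\ge1$ are fixed, and $n\to\infty$. An estimator $\hat f$ has *cost $t$* if one randomized program computes $\hat f(x)$ from the sample and $x$ in $n^{t+o(1)}$ steps of a random access machine. Its random bits are the same for all $x$. Real numbers and machine words have $(\log n)^{O(1)}$ binary digits. The program and all constants may depend on $d,m,s,t$ in any way.

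The same definition applies to an estimator $\hat\Pi$, an orthogonal projector of rank $m$, of $\Pi^*=T^\top T$. We measure $\hat f-f$ in the norm $\|\cdot\|$ of $L_2(P_X)$, where $P_X$ is the design distribution. We measure the error of $\hat\Pi$ by the *loss of information*

$$\mathscr L(\hat\Pi)=\bigl\{\operatorname{tr}(I-\hat\Pi)\mathscr M^*\bigr\}^{1/2},\qquad \mathscr M^*=\int_{[0,1]^d}\nabla f\,\nabla f^\top dx .$$

This is the population form of the criterion of HJPS for a complete system of test functions.

### 2.2. Test functions built from the data

At resolution $h$, a function of the form (1.2) is a superposition of plane waves of total amplitude $O(h^{-m/2})$. To fit it with accuracy $h^s$, it is enough to exploit any correlation of size $\tau=h^{2s+m}$ between the current residual and one plane wave. However, there are $h^{-d}$ waves to choose from. Local averaging avoids the choice, but it needs design points that agree up to $h$ in all $d$ coordinates, and hence $n\ge h^{-d}$.

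Plane waves are multiplicative. If two independent labelled points $(Z,R)$ and $(Z',R')$ have correlation $\tau$ with a wave, then $(Z-Z',RR')$ has correlation $\tau^2$ with it. We may therefore match points in only $d/a$ coordinates, subtract them, and repeat this $a$ times. The result is a test function whose correlation with the residual is $\tau^{2^a}$, although the wave is never identified. The cost is $h^{-d/a}\tau^{-O(2^a)}$, which is smallest for $a\approx\log_2d$.

### 2.3. The obstruction

The hard functions are $Q^{-s}\cos(2\pi\xi^\top x)$ with $\xi\in\mathbb Z^d$ and $|\xi|$ somewhat below $Q$. Finding $\xi$ resembles the problem of learning with errors over $\mathbb Z_Q^d$. The usual passage to this problem from lattices of rank $N$ [Regev (2009); Brakerski, Langlois, Peikert, Regev and Stehlé (2013)] produces $Q^d=N^{\Theta(N)}$. For fixed $d$, any positive power of $Q$ then exceeds the time needed to solve the lattice problem directly, so no bound on rates follows.

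We split the reduction into $O(\log N)$ stages. Each has $Q^d=q^N$, where $q\asymp d^2$ does not depend on $N$. Such a stage leaves only an exponentially weak signal. This is sufficient, since smoothness already forces the amplitude $Q^{-s}$ to be exponentially small. The factor $\log d$ in (1.3) appears here as $\log q$.

## 3. Estimation procedure

The procedure depends on integers $1\le a\le d$ and $k\ge1$, and on a bandwidth $h$ such that $1/h$ is a power of 2. The basic version has $k=1$. Put

$$b=\lceil d/a\rceil,\quad D=k2^a,\quad \gamma=h^{(2s+m)D},\quad \eta=\gamma^2h^{-2s},\quad J=\lceil\gamma^{-2}\rceil,\quad M=\lceil h^{-b}/\gamma\rceil .$$

Write $x/h=z(x)+u(x)$ with $z(x)\in\mathbb Z^d$ and $u(x)\in[0,1)^d$. Let $[y]_c$ denote the point of $[-c,c]$ nearest to $y$.

### 3.1. Elimination tables

Suppose that we can draw independent copies of a pair $(Z,R)\in\mathbb Z^d\times\{-1,1\}$. Divide the coordinates into $a$ blocks of size at most $b$. We build tables $1,\dots,a$ and associated maps $\tau_1,\dots,\tau_a$ in turn.

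To build table $j$, draw $M$ new pairs and apply $\tau_{j-1}\circ\dots\circ\tau_1$ to them. The *key* of a resulting pair $(z,r)$ is the $j$th block of $z$. For each key $c$ that occurs, store the first pair $(z_c,r_c)$ having this key. For a pair $(z,r)$ with key $c$, define

$$\tau_j(z,r)=\begin{cases}(z-z_c,\;rr_c)&\text{if $c$ is in table $j$,}\\(0,0)&\text{otherwise.}\end{cases}$$

After $j$ maps the first $j$ blocks vanish. Hence

$$\tau_a\circ\dots\circ\tau_1(z,r)=(0,\;r\Psi(z))$$

for a function $\Psi:\mathbb Z^d\to\{-1,0,1\}$, which is evaluated by $a$ table lookups.

### 3.2. Estimation of $f$

Start from $G_0=0$. For $\ell=1,\dots,J$, do the following.

1. Draw a multi-index $\alpha$ with $d$ independent Poisson(1) coordinates.
2. Whenever a pair is needed, take an unused observation $(X,Y)$, put $Z=z(X)$, and draw a sign $R$ with mean
$$u(X)^\alpha\,\frac{[Y]_{\log n}-[G_{\ell-1}(X)]_1}{2\log n}.$$
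3. Construct $\Psi$ from such pairs as in Section 3.1, and put $\Psi_\ell=\Psi$.
4. Set $\psi_\ell(x)=u(x)^\alpha\Psi_\ell(z(x))/(2\log n)$ and $G_\ell=(1-\eta)G_{\ell-1}+\gamma\psi_\ell$.

The estimate is $\hat f=J^{-1}\sum_{\ell=0}^{J-1}[G_\ell]_1$. Step 4 is a relaxed greedy step; compare Jones (1992) and Barron (1993).

### 3.3. Modified estimator

If more than $n$ operations are allowed, the tables can be larger than the sample. Define the *sum* of several pairs by adding their first components and multiplying their second components. For $k\ge2$, replace Step 3 by the following.

3′. Draw a batch of $n_0=\lceil\gamma^{-2}h^{-d/(k-1)}\rceil$ pairs. Construct $\Psi$ as in Section 3.1, using for each draw the sum of $k$ pairs sampled with replacement from the batch. Let $(Z',R')$ be the sum of $k-1$ new pairs from Step 2, and put $\Psi_\ell(z)=R'\Psi(z+Z')$.

### 3.4. Computing the index space

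Let $s>1$ and $s_0=\lceil s\rceil-1$. Choose $c_0,\dots,c_{s_0}$ such that $\sum_ic_ip(i)=p'(0)$ for every polynomial $p$ of degree at most $s_0$. Let $e_j$ be the $j$th coordinate vector, and estimate the gradient by

$$\hat F_j(x)=h_j^{-1}\sum_{i=0}^{s_0}c_i\hat f(x+ih_je_j),$$

where $h_j=h$ if $x_j\le1/2$ and $h_j=-h$ otherwise. Draw $n_1=\lceil h^{-4s}\rceil$ independent uniform points $U_i$ in the cube. Let $\hat\Pi$ project onto $m$ leading eigenvectors of $\sum_i\hat F(U_i)\hat F(U_i)^\top$.

### 3.5. Choice of parameters

For the basic procedure take

$$k=1,\qquad \Delta=\lceil d/a\rceil+4(2s+m)2^a. \tag{3.1}$$

For the modified procedure take

$$k=\lceil ta\rceil+1,\qquad \Delta=\frac d{ta}+18(2s+m)\,ta\,2^a. \tag{3.2}$$

In both cases $1/h$ is the largest power of 2 with $h^{-\Delta}\le n/\log n$. If $a=\lfloor\log_2d-3\log_2\log_2d\rfloor$, then for fixed $s,m,t$,

$$\Delta=(1+o(1))\frac d{t\log_2d},\qquad d\to\infty, \tag{3.3}$$

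where $t=1$ in the case (3.1).

## 4. Main results

### 4.1. Assumptions

The design points are independent with a common unknown law $P_X$ on $[0,1]^d$.

**ASSUMPTION 1** (Errors). The $\varepsilon_i$ are independent standard normal variables, independent of the design.

**ASSUMPTION 2** (Link function). The function $g$ and its partial derivatives up to order $s_0=\lceil s\rceil-1$ are bounded by 1 on $\mathbb R^m$. Those of order $s_0$ are Hölder continuous with exponent $s-s_0$ and constant 1.

Let $\mathscr F$ be the class of functions (1.2) with such a link. We impose no condition on the eigenvalues of $\mathscr M^*$.

**ASSUMPTION 3** (Design). $P_X$ has a density with values in $[1/C_0,C_0]$, for a fixed $C_0\ge1$.

The last assumption is used only for the lower bound. For a lattice $\Lambda\subset\mathbb R^N$ of full rank, let $\lambda_i(\Lambda)$ be the smallest $r$ such that $\Lambda$ contains $i$ linearly independent vectors of length at most $r$. In the *shortest independent vectors problem* with factor $N^2$, one is given an integer basis of $\Lambda$ and must find $N$ linearly independent lattice vectors of length at most $N^2\lambda_N(\Lambda)$.

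**ASSUMPTION 4** (Hardness of lattices). There are $\omega\in(0,1]$ and a polynomial bound on the input length for which no uniform family of quantum circuits of size $O(2^{\omega N})$ solves this problem on every input with probability at least $2/3$.

This is the exponential form of the worst-case assumption behind Regev's (2009) cryptosystem. To our knowledge, all available algorithms for polynomial factors take time $2^{\Omega(N)}$; see Hhan (2026) for recent progress on the constant in the exponent for exact lattice problems.

Below, $C$ denotes constants depending only on $d,m,s,t,a$ and, where it is relevant, $C_0$.

### 4.2. Estimation of the regression function

**THEOREM 4.1.** *Let Assumptions 1 and 2 hold. The basic procedure with parameters (3.1) has cost 1. For all sufficiently large $n$, every $f\in\mathscr F$ and every design distribution,*

$$\mathbf E\|\hat f-f\|^2\le C\Bigl(\frac{\log n}n\Bigr)^{2s/\Delta}. \tag{4.1}$$

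**THEOREM 4.2.** *Let Assumptions 1 and 2 hold, and let $P_X$ have a density bounded by $C_0$. The modified procedure with parameters (3.2) has cost $t$ and satisfies (4.1).*

### 4.3. Loss of information

**THEOREM 4.3.** *Let $s>1$ and let Assumptions 1 through 3 hold. For either procedure, $\hat\Pi$ has the same cost as $\hat f$, and for all sufficiently large $n$,*

$$\mathbf E\,\mathscr L^2(\hat\Pi)\le C\Bigl(\frac{\log n}n\Bigr)^{2(s-1)/\Delta}.$$

**REMARK 4.1.** If $\lambda$ is the $m$th eigenvalue of $\mathscr M^*$, then $\lambda\operatorname{tr}(\hat\Pi-\Pi^*)^2\le2\mathscr L^2(\hat\Pi)$. Hence the index space is estimated consistently whenever $\lambda\gg(\log n/n)^{2(s-1)/\Delta}$.

### 4.4. The lower bound

**THEOREM 4.4.** *Let Assumptions 1, 2 and 4 hold, let $d\ge4$, and let the design be uniform. Put*

$$\Delta_0=\frac{\omega d}{(2t+3)\log_2(8d^2)}.$$

(i) *If $\hat f$ has cost $t$ and $\sup_{f\in\mathscr F}\mathbf E\|\hat f-f\|^2=O(n^{-2\kappa})$, then $\kappa\le s/\Delta_0$.*

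(ii) *If $s>1$, $\hat\Pi$ has cost $t$ and $\sup_{f\in\mathscr F}\mathbf E\mathscr L^2(\hat\Pi)=O(n^{-2\kappa})$, then $\kappa\le(s-1)/\Delta_0$.*

Let $\kappa_f(d,t)$ be the supremum of all $\kappa$ for which some estimator of $f$ of cost $t$ has quadratic risk $O(n^{-2\kappa})$, uniformly under Assumptions 1 through 3. Define $\kappa_\Pi(d,t)$ in the same way for the loss $\mathscr L$. Theorems 4.2 through 4.4 and (3.3) give the law (1.3).

**COROLLARY 4.1.** *For all fixed $m,s,t$,*

$$1\le\liminf_{d\to\infty}\frac{d\,\kappa_f(d,t)}{st\log_2d}\le\limsup_{d\to\infty}\frac{d\,\kappa_f(d,t)}{st\log_2d}\le\frac{10}\omega .$$

*Only the last inequality requires Assumption 4. For $s>1$ the same holds for $\kappa_\Pi$, with $s-1$ in place of $s$.*

**COROLLARY 4.2.** *Under the conditions of Theorem 4.4, an estimator of cost $t$ can attain the rate $n^{-s/(2s+m)+o(1)}$ over $\mathscr F$ only if*

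$$2t+3\ge\frac{\omega d}{(2s+m)\log_2(8d^2)}.$$

**REMARK 4.2.** Theorem 4.4 does not conflict with the root-$n$ bound in Theorem 5.1 of HJPS. Their Assumption 3 bounds the curvature of the link after each index has been rescaled by the size of the gradient along it. For a wave of amplitude $\mu$, the resulting constant is at least of order $1/\mu$. Their assumption therefore also restricts the strength of the signal. Theorem 4.4 shows that, for large $d$, every method of comparable cost needs some restriction beyond smoothness.

**REMARK 4.3.** The results for $\hat f$ also hold, with $s=m=1$, for Barron's (1993) class of real functions $f(x)=\int e^{iv^\top x}\nu(dv)$ with $\int(1+|v|)\,|\nu|(dv)\le1$. The upper bounds use only $|f|\le1$ and the conclusion of Lemma A.1, which follows by restricting $\nu$ to $|v|\le1/h$. The waves in the proof of the lower bound belong to the class.

## 5. Conclusions and outlook

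Without a limit on computation, the rate in model (1.2) is determined by $m$. Under a polynomial limit and Assumption 4, it is determined for large $d$ by $d/(t\log d)$, and $m$ does not enter the leading term. The lower bound covers every algorithm of the given cost, including structural adaptation with any computable choice of test functions and neural networks with any training rule.

Some complexity assumption cannot at present be avoided. If $\mathrm P=\mathrm{NP}$, the search over $T$ can be done at a cost independent of $d$. We do not know whether classical hardness of lattice problems would suffice, nor how to close the gap between the constants 1 and $10/\omega$.

The procedure of Section 3 serves to identify the exponent and is not proposed for practical use. Its constants grow quickly with $d$, and for $s=2$, $m=1$ the value (3.1) improves on Stone's exponent only when $d$ exceeds about 150. The best computable exponents in small dimensions remain open.

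## APPENDIX A

## Proofs

We analyze the procedures in exact arithmetic. Since $h$ is dyadic, truncation of the data does not alter $z(X_i)$. Working with $(\log n)^2$ digits, and discarding the event $|\alpha|>(\log n)^2$, changes all probabilities and computed values by less than any power of $1/n$.

### A.1. One-step improvement

**LEMMA A.1.** *For $f\in\mathscr F$ there is a real function $f_h(x)=\int e^{i\zeta^\top x/h}\nu(d\zeta)$ such that $|f-f_h|\le Ch^s$ on $[0,1]^d$. Here $\nu$ is a complex measure on $\{|\zeta|\le1\}$ with total variation at most $Ch^{-m/2}$.*

PROOF. Multiply $g$ by a fixed smooth compactly supported function equal to 1 on the ball of radius $\sqrt d$, and call the product $g_0$. Let $K$ be a real kernel whose Fourier transform is smooth, equals 1 near the origin and vanishes outside the unit ball. Put $g_h=g_0*h^{-m}K(\cdot/h)$.

The moments of $K$ of positive order vanish, so Taylor's formula gives $|g_h-g_0|\le Ch^s$. The Fourier transform of $g_h$ is supported in the ball of radius $1/h$ and is bounded in $L_2$. Its $L_1$ norm is therefore at most $Ch^{-m/2}$. Take $f_h(x)=g_h(Tx)$, and map a frequency $v$ to $\zeta=hT^\top v$. □

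**LEMMA A.2.** *In Section 3.1, suppose that $|Z|_\infty\le W$, and put $S=(2^aW+1)^b$. For a pair $(Z,R)$ independent of the tables and every $\zeta\in\mathbb R^d$,*

$$\mathbf E\,R\Psi(Z)\ge\bigl|\mathbf E\,Re^{i\zeta^\top Z}\bigr|^{2^a}-2^aS/M.$$

PROOF. Let $(Z_j,R_j)=\tau_j\circ\dots\circ\tau_1(Z,R)$, and let $\beta_j$ be the conditional mean of $R_je^{i\zeta^\top Z_j}$ given the first $j$ tables. Since $|Z_{j-1}|_\infty\le2^{j-1}W$, table $j$ has at most $S$ possible keys.

Condition on the first $j-1$ tables. Let $p_c$ be the probability that $Z_{j-1}$ has key $c$, and let $y_c$ be the mean of $R_{j-1}e^{i\zeta^\top Z_{j-1}}$ given this key. Given that $c$ is in table $j$, the stored pair has the law of $(Z_{j-1},R_{j-1})$ given the key $c$. The conditional mean of $\beta_j$ is therefore

$$\sum_cp_c\bigl\{1-(1-p_c)^M\bigr\}|y_c|^2\ \ge\ |\beta_{j-1}|^2-S/M,$$

by Jensen's inequality and $p(1-p)^M\le1/M$.

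Put $x_0=|\beta_0|$ and $x_j=\mathbf E\beta_j$ for $j\ge1$. These numbers lie in $[0,1]$ and satisfy $x_j\ge x_{j-1}^2-S/M$. Induction gives $x_j\ge x_0^{2^j}-(2^j-1)S/M$. Finally, $x_a=\mathbf E\,R\Psi(Z)$. □

**LEMMA A.3.** *Let $k\ge2$. Let $(Z_i,R_i)$, $i\le n_0$, be independent copies of $(Z,R)$, where $Z\in\{0,\dots,1/h\}^d$ and $\mathbf P(Z=z)\le C_0h^d$. Put $\hat v(z)=n_0^{-1}\sum_iR_i1\{Z_i=z\}$ and $v=\mathbf E\hat v$. Then the $k$-fold convolutions satisfy*

$$\mathbf E\sum_z|\hat v^{*k}(z)-v^{*k}(z)|\le C\gamma.$$

PROOF. Let $\hat\varphi$ and $\varphi$ be the Fourier series with coefficients $\hat v$ and $v$. Both are bounded by 1, so the binomial formula gives

$$|\hat\varphi^k-\varphi^k|\le C\bigl(|\varphi||\hat\varphi-\varphi|+|\hat\varphi-\varphi|^k\bigr).$$

At each frequency, $\hat\varphi$ is a mean of $n_0$ bounded independent variables. Hence $\mathbf E|\hat\varphi-\varphi|^{2j}\le Cn_0^{-j}$ for $j\le k$. Also $\sum_zv(z)^2\le C_0h^d$. Parseval's identity now yields

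$$\mathbf E\sum_z|\hat v^{*k}(z)-v^{*k}(z)|^2\le C(h^dn_0^{-1}+n_0^{-k})\le Ch^d\gamma^2.$$

The sum has at most $(k/h+1)^d$ nonzero terms, and the Cauchy–Schwarz inequality completes the proof. □

Put $\tilde f(x)=\mathbf E([Y]_{\log n}\mid X=x)$. The map $c\mapsto\mathbf E[c+\varepsilon]_{\log n}$ is odd and 1-Lipschitz, so $|\tilde f|\le1$. Moreover $|\tilde f-f|\le C/n\le Ch^s$. Write $r_\ell=\tilde f-[G_\ell]_1$, and let $\langle\cdot,\cdot\rangle$ be the scalar product of $L_2(P_X)$. Let $\mathbf E_\ell$ denote expectation given the first $\ell$ iterations.

**PROPOSITION A.1.** *Under the conditions of Theorem 4.1 or 4.2, for large $n$ and with $B=h^{2s}/\gamma$,*

$$\mathbf E_{\ell-1}\langle r_{\ell-1},B\psi_\ell\rangle\ge\langle r_{\ell-1},f_h\rangle-Ch^{2s}.$$

PROOF. Condition on the first $\ell-1$ iterations and write $r=r_{\ell-1}$. For given $\alpha$, let $(Z,R)$ be a new pair from Step 2, and put

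$$\theta_\alpha=\sup_\zeta\bigl|\mathbf E\,Re^{i\zeta^\top Z}\bigr|=\frac1{2\log n}\sup_\zeta\Bigl|\int r\,u^\alpha e^{i\zeta^\top z}\,dP_X\Bigr|.$$

We claim that, given $\alpha$,

$$\mathbf E\langle r,\psi_\ell\rangle=\mathbf E\,R\Psi_\ell(Z)\ge\theta_\alpha^D-C\gamma. \tag{A.1}$$

For $k=1$ this is Lemma A.2 with $W=1/h$.

For $k\ge2$, in the notation of Lemma A.3, we have $\mathbf E\,R\Psi_\ell(Z)=\mathbf E\sum_zv^{*k}(z)\Psi(z)$. Replacing $v$ by $\hat v$ changes this by at most $C\gamma$. Given the batch, Lemma A.2 with $W=k/h$ bounds the mean of $\sum_z\hat v^{*k}(z)\Psi(z)$ from below by $|\hat\varphi(\zeta)|^D-C\gamma$. Since $\mathbf E|\hat\varphi(\zeta)|^D\ge|\varphi(\zeta)|^D$ for every $\zeta$, (A.1) follows.

Next, insert the expansion

$$e^{i\zeta^\top x/h}=e^{i\zeta^\top z(x)}\sum_\alpha\frac{(i\zeta)^\alpha u(x)^\alpha}{\alpha!}$$

into the formula for $f_h$. The probability of $\alpha$ in Step 1 is $e^{-d}/\alpha!$, so for large $n$,

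$$|\langle r,f_h\rangle|\le Ch^{-m/2}\log n\sum_\alpha\frac{\theta_\alpha}{\alpha!}\le h^{-m}\,\mathbf E\theta_\alpha.$$

Put $y=h^{-2s}|\langle r,f_h\rangle|$. Jensen's inequality gives $\mathbf E\theta_\alpha^D\ge\gamma y^D\ge\gamma(y-1)$. Average (A.1) over $\alpha$ and multiply by $B$. □

### A.2. Proof of Theorems 4.1 and 4.2

Define

$$\mathscr H(y)=\int_0^y[v]_1\,dv,\qquad \mathscr E(G)=\int\bigl\{\mathscr H(G)-\tilde fG\bigr\}\,dP_X.$$

Then $\mathscr E(0)=0$, and $\mathscr E\ge-1/2$ because $|\tilde f|\le1$.

The update can be written as $G_\ell=G_{\ell-1}+\eta(B\psi_\ell-G_{\ell-1})$ with $\eta\le1$, so $|G_\ell|\le B$. Since $\mathscr H'$ is 1-Lipschitz and $\eta B^2=h^{2s}$,

$$\mathscr E(G_\ell)\le\mathscr E(G_{\ell-1})-\eta\langle r_{\ell-1},B\psi_\ell-G_{\ell-1}\rangle+2\eta h^{2s}. \tag{A.2}$$

For any $G$ we have $(\tilde f-[G]_1)([G]_1-G)\ge0$ pointwise. Hence $\langle r_{\ell-1},\tilde f-G_{\ell-1}\rangle\ge\|r_{\ell-1}\|^2$. Proposition A.1 and $|f_h-\tilde f|\le Ch^s$ now give

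$$\mathbf E_{\ell-1}\langle r_{\ell-1},B\psi_\ell-G_{\ell-1}\rangle\ge\|r_{\ell-1}\|^2-Ch^s\|r_{\ell-1}\|-Ch^{2s}\ge\tfrac12\|r_{\ell-1}\|^2-Ch^{2s}.$$

Take expectations in (A.2) and sum over $\ell$. Since $\eta J\ge h^{-2s}$,

$$\frac1J\sum_{\ell=0}^{J-1}\mathbf E\|r_\ell\|^2\le\frac1{\eta J}+Ch^{2s}\le Ch^{2s}.$$

Convexity of the squared norm gives (4.1).

It remains to count observations and operations. One evaluation of $G_\ell$ or $\hat f$ takes $O(J)$ lookups, each requiring $n^{o(1)}$ steps.

The basic procedure uses $aJM$ observations and $O(J^2M)=O(h^{-\Delta})=o(n)$ lookups.

In the modified procedure $k\le3ta$ and $k-1\ge ta$. Producing its $J(n_0+k-1)$ pairs takes

$$O(J^2n_0)=O\bigl(\gamma^{-6}h^{-d/(ta)}\bigr)=O(h^{-\Delta})$$

lookups. Building the tables takes $O(JM)=O(\gamma^{-3}h^{-b})=O(h^{-t\Delta})$ more.

In both cases the sample suffices for large $n$, and the cost is as stated. □

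### A.3. Proof of Theorem 4.3

The difference formula applied to $f$ has error at most $Ch^{s-1}$. The bound $\mathbf E\|\hat f-f\|^2\le Ch^{2s}$ and Assumption 3 therefore give

$$\mathbf E\int|\hat F-\nabla f|^2dx\le Ch^{2s-2}.$$

For a vector field $V$, put $\|V\|_*^2=n_1^{-1}\sum_i|V(U_i)|^2$. The projector $\hat\Pi$ minimizes $\|(I-\Pi)\hat F\|_*$ among projectors of rank $m$, and $(I-\Pi^*)\nabla f=0$. Hence

$$\|(I-\hat\Pi)\nabla f\|_*\le\|\hat F-\nabla f\|_*+\|(I-\Pi^*)\hat F\|_*\le2\|\hat F-\nabla f\|_*.$$

The matrix $n_1^{-1}\sum_i\nabla f(U_i)\nabla f(U_i)^\top$ differs from $\mathscr M^*$ by at most $Cn_1^{-1/2}\le Ch^{2s}$ in expected norm. This proves the risk bound. The additional work is $O(n_1J)=O(h^{-\Delta})$ lookups and one eigenvalue problem of fixed size. □

### A.4. Proof of Theorem 4.4: recovering a frequency

The parameters of Section 3 are no longer needed, and their letters are reused. Write $\mathbf e(x)=\exp(2\pi ix)$ and $\mathbb Z_Q=\mathbb Z/Q\mathbb Z$.

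Suppose that (i) or (ii) fails. Choose a rational $\Delta\in(0,\Delta_0)$ with $\kappa\Delta>s$ in the first case and $\kappa\Delta>s-1$ in the second. Fix a prime $q$ with $4d^2<q\le8d^2$. For large multiples $N$ of $d$, put

$$Q=q^{N/d},\qquad n=\lceil Q^\Delta\rceil,\qquad \mu=Q^{-s}.$$

Every polynomial in $N$ is $n^{o(1)}$. By the choice of $\Delta$, for large $N$,

$$n^{2t+3+o(1)}\le2^{\omega N},\qquad\text{and in particular } n\le2^N. \tag{A.3}$$

We shall solve the lattice problem with $n^{2t+3+o(1)}$ gates, contradicting Assumption 4.

Define

$$f_\xi(x)=\mu\cos(2\pi\xi^\top x),\qquad \Xi_j=\bigl\{\xi\in\mathbb Z^d:\ |\xi-QN^{-1}e_j|_\infty\le QN^{-2}\bigr\}.$$

For $\xi\in\Xi_j$ and large $N$ we have $Q/(2N)\le|\xi|\le2Q/N$, and so $f_\xi\in\mathscr F$. Let $P_\xi$ be the law of one observation with $f=f_\xi$ and uniform design.

**LEMMA A.4.** *There is a statistic $\hat\jmath\in\{1,\dots,d\}$, computable from $n$ observations in $n^{t+o(1)}$ steps, such that*

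$$\max_j\ \sup_{\xi\in\Xi_j}P_\xi^{\otimes n}(\hat\jmath=j)\to0.$$

*Moreover $\Delta\ge1$, so that $Q\le n$.*

PROOF. Suppose that (i) fails. Then $\mathbf E\|\hat f-f_\xi\|^2=o(\mu^2)$. Draw a uniform point $U$, put $U_i=U+Ne_i/(2Q)$ modulo 1, and let $\hat\jmath$ minimize $\mu^{-1}|\hat f(U_i)-\hat f(U)|$ over $i$. For $\xi\in\Xi_j$, this quantity is $o_P(1)$ if $i\ne j$, and it is $2|\cos(2\pi\xi^\top U)|+o_P(1)$ if $i=j$. The claim follows because $\xi^\top U$ is uniform modulo 1.

Suppose that (ii) fails. Let $\hat\jmath$ minimize $|\hat\Pi e_i|$, so that $|\hat\Pi e_{\hat\jmath}|^2\le m/d<1$. For $\xi\in\Xi_j$,

$$\mathscr L(\hat\Pi)=\sqrt2\,\pi\mu\,|(I-\hat\Pi)\xi|,\qquad n^{-\kappa}=o(\mu|\xi|).$$

Since $\xi/|\xi|\to e_j$, we get $|\hat\Pi e_j|\to1$ in probability, and the claim follows again.

If $\Delta<1$, then $n\mu^2\to0$, and the laws $P_\xi^{\otimes n}$ are within $o(1)$ of each other in total variation. The $d$ probabilities in the statement would then sum to $1+o(1)$, a contradiction. □

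A random pair $(Z,\Phi)\in\mathbb Z_Q^d\times\mathbb R/\mathbb Z$ is said to have *type* $(\xi,\beta)$ if, for all $z\in\mathbb Z_Q^d$ and all integers $|k|\le d$,

$$\Bigl|Q^d\,\mathbf E\bigl[\mathbf e(k\Phi)1\{Z=z\}\bigr]-e^{-\pi k^2\beta}\,\mathbf e(k\xi^\top z/Q)\Bigr|\le2^{-10N}. \tag{A.4}$$

It is *blank* if (A.4) holds with $1\{k=0\}$ in place of the subtracted term.

Let $P_*$ be the law of $(X,\ \mu\cos(2\pi V)+\varepsilon)$, where $X$ and $V$ are uniform on $[0,1]^d$ and $[0,1]$, $\varepsilon$ is standard normal, and the three are independent. The next lemma converts pairs into regression data.

**LEMMA A.5.** *For each $\hat\beta\in[0,N/d^2+1]$ there is a randomized map, computable in time polynomial in $N$, that takes a pair and either rejects it or returns an observation $(X,Y)$. In each of the following cases it accepts with probability $1/2+o(1)$, and the law of its output given acceptance is within $o(1/n)$ in total variation of the stated law, uniformly in the parameters.*

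(a) *The law is $P_\xi$ if the pair has type $(\xi,\beta)$, where $\xi\in\Xi_j$ and $\beta'=\beta+4N|\xi|^2/Q^2$ satisfies $|\hat\beta-\beta'|\le1/n$.*

(b) *The law is $P_*$ if the pair is blank.*

PROOF. *The design point.* Put $X=Z/Q+W$ modulo 1, where $W$ is independent with density proportional to $\exp(-\pi Q^2|w|^2/(4N))$. Let $K$ be the density of $W$ modulo 1. Its Fourier series gives

$$Q^{-d}\sum_z\mathbf e(k\xi^\top z/Q)\,K(x-z/Q)=\sum_{\lambda\in k\xi+Q\mathbb Z^d}e^{-4\pi N|\lambda|^2/Q^2}\,\mathbf e(\lambda^\top x).$$

For $|k|\le d$ and large $N$ we have $|k\xi|\le Q/2$. The terms with $\lambda\ne k\xi$ therefore sum in absolute value to at most $\sum_{l\in\mathbb Z^d\setminus\{0\}}e^{-\pi N|l|^2}=O(2^{-4N})$.

By (A.4), in case (a) the complex measure $\mathbf E[\mathbf e(k\Phi);X\in dx]$ has density

$$e^{-\pi k^2\beta'}\,\mathbf e(k\xi^\top x), \tag{A.5}$$

up to an error $O(2^{-4N})$ in $L_1$. In case (b) the same holds with $1\{k=0\}$ in place of (A.5).

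*The response.* Let $\mathrm{He}_l$ be the monic Hermite polynomials for the standard normal density $\phi$. Define the real functions

$$T_l(\Phi)=2^{-l}\sum_{p=0}^l\binom lp e^{\pi(l-2p)^2\hat\beta}\,\mathbf e\bigl((l-2p)\Phi\bigr),\qquad \Gamma(y,\Phi)=\sum_{l=0}^d\frac{\mu^lT_l(\Phi)\,\mathrm{He}_l(y)}{l!}.$$

Since $s\ge1$ and $\log q\ge\pi+1$, for $1\le l\le d$ we have

$$\mu^l|T_l|\le\bigl(\mu e^{\pi d\hat\beta}\bigr)^l\le Ce^{-N/d}. \tag{A.6}$$

Thus $0\le\Gamma\le2$ for $|y|\le N$ and large $N$. Draw an independent standard normal $Y$, and accept $(X,Y)$ with probability $\frac12\Gamma(Y,\Phi)1\{|Y|\le N\}$.

Consider case (a). By (A.5), the second inequality in (A.6) and the binomial expansion of $\cos^l$, the measure $\mu^l\mathbf E[T_l(\Phi);X\in dx]$ has density $f_\xi(x)^l$, up to $O(\mu/n+2^{-4N})$ in $L_1$. Up to an error of this order, the subprobability density of an accepted observation is therefore

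$$\tfrac12\,\phi(y)\,1\{|y|\le N\}\sum_{l=0}^d\frac{f_\xi(x)^l\,\mathrm{He}_l(y)}{l!}.$$

Now $\phi(y-c)=\phi(y)\sum_{l\ge0}c^l\mathrm{He}_l(y)/l!$. For $|c|\le\mu$, orthogonality bounds the $L_1$ norm of the part with $l>d$ by

$$\Bigl(\sum_{l>d}\mu^{2l}/l!\Bigr)^{1/2}=O(\mu^{d+1}).$$

The region $|y|>N$ contributes $O(e^{-N^2/4})$. All these errors are $o(1/n)$, because $n\le2^N\le\mu^{-d}$. The density is thus within $o(1/n)$ of $\frac12\phi(y-f_\xi(x))$ in $L_1$, which proves (a).

In case (b) the same computation applies with $\mu^l\mathbf E\cos^l(2\pi V)$ in place of $f_\xi(x)^l$.

Only polynomially many digits of $(X,Y)$ are read by the estimator. Their law can be simulated in polynomial time with an additional error $O(2^{-4N})$. □

**PROPOSITION A.2.** *For every polynomial $p$ there is a randomized circuit of size $n^{2t+2+o(1)}$ with the following property. Given $n^{1+o(1)}$ independent copies of a pair of type $(\xi,\beta)$, where $\xi\in\mathbb Z_Q^d$ and $0\le\beta\le N/d^2$ are unknown, it returns $\xi$ with probability at least $1-2^{-p(N)}$.*

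PROOF. We use two transformations. First, for $\theta\in\mathbb Z_Q^d$, the pair $(Z,\Phi+\theta^\top Z/Q)$ has type $(\xi+\theta,\beta)$.

Second, for $i\le d$, $c\in\mathbb Z_Q$ and an independent uniform $V\in\mathbb Z_Q$, consider

$$(Z,\Phi)\mapsto(Z+Ve_i,\ \Phi+cV/Q). \tag{A.7}$$

For a pair of type $(\xi',\beta)$, this multiplies the subtracted term in (A.4) by $\mathbf E\,\mathbf e(k(c-\xi'_i)V/Q)$ and does not increase the error. Every $k$ with $1\le|k|\le d$ is invertible modulo $Q$. Hence (A.7) preserves the type if $c=\xi'_i$, and produces a blank pair otherwise.

Fix a grid $\Theta\subset\mathbb Z_Q^d$ of $O(N^{2d})$ points such that, for every $\xi$ and $j$, some $\theta\in\Theta$ has $\xi+\theta\in\Xi_j$ modulo $Q$. Run through all triples

$$(j,\theta,\hat\beta),\qquad j\le d,\quad \theta\in\Theta,\quad \hat\beta\in n^{-1}\mathbb Z\cap[0,N/d^2+1].$$

For each triple and each $(i,c)$, perform the following experiment. Take $4n$ pairs, shift them by $\theta$, apply (A.7) and then the map of Lemma A.5, and compute $\hat\jmath$ from the first $n$ accepted observations. If fewer are accepted, put $\hat\jmath=1$.

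Repeat the experiment independently $K_1$ times, where $K_1$ is a sufficiently large polynomial in $N$. Let $c_i$ be the value of $c$ for which the event $\hat\jmath=j$ is least frequent. The triple contributes the candidate $(c_1,\dots,c_d)-\theta$. The same $4nK_1$ input pairs are used for all $(j,\theta,\hat\beta,i,c)$.

Some $j$ satisfies $P_*^{\otimes n}(\hat\jmath=j)\ge1/d$. For this $j$, some $\theta$ moves $\xi$ into $\Xi_j$. Some $\hat\beta$ then satisfies the condition of Lemma A.5(a), since $\beta'\le N/d^2+16/N$. For this triple, Lemmas A.4 and A.5 show that the event $\hat\jmath=j$ has probability $o(1)$ if $c=(\xi+\theta)_i$, and at least $1/d-o(1)$ otherwise. By Hoeffding's inequality and a union bound over $(i,c)$, the vector $\xi$ is among the candidates except with probability $2^{-p(N)-1}$.

For a candidate $\xi'$, (A.4) gives

$$\mathbf E\cos2\pi(\Phi-\xi'^\top Z/Q)=e^{-\pi\beta}1\{\xi'=\xi\}+O(2^{-10N}),$$

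and $e^{-\pi\beta}\ge Q^{-1/2}\ge n^{-1/2}$. Return the candidate with the largest empirical mean over $nK_1$ new pairs. Hoeffding's inequality bounds the additional probability of error by $2^{-p(N)-1}$.

There are $Qn^{1+o(1)}\le n^{2+o(1)}$ experiments. A random access computation with $S$ steps is simulated by a circuit of size $S^2n^{o(1)}$, by comparing each memory access with all earlier ones. Each experiment therefore needs $n^{2t+o(1)}$ gates. Checking the candidates takes $n^{2+o(1)}$ more. □

### A.5. Proof of Theorem 4.4: finding short vectors

We use the notation of Appendix B. The next lemma shows how a lattice supplies pairs of the required type.

**LEMMA A.6.** *Let $L\subset\mathbb R^N$ be a lattice and $A$ a $d\times N$ matrix with $AL=\mathbb Z^d$. Put $L'=\{w\in L:Aw\in Q\mathbb Z^d\}$. Then $L'^*$ is the disjoint union of the cosets $L^*+A^\top\xi/Q$, $\xi\in\mathbb Z_Q^d$. Suppose that*

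$$r\lambda_1(L'^*)\ge8\sqrt N,\qquad y\in L^*+A^\top\xi/Q+u,\qquad |u|\le\frac{\sqrt N}{dr}.$$

*If $w\sim D_{L,r}$, then $Z=Aw\bmod Q$ and $\Phi=w^\top y\bmod1$ form a pair of type $(\xi,r^2|u|^2)$.*

PROOF. The cosets lie in $L'^*$. They are distinct because $AL=\mathbb Z^d$, and their number is $Q^d=[L:L']$. This proves the first assertion.

By Fourier inversion on $\mathbb Z_Q^d$ and (B.1),

$$Q^d\,\mathbf E\bigl[\mathbf e(k\Phi)1\{Z=z\}\bigr]=\sum_{\lambda\in\mathbb Z_Q^d}\mathbf e(\lambda^\top z/Q)\,\frac{\rho_{1/r}\bigl(L^*+A^\top(k\xi-\lambda)/Q+ku\bigr)}{\rho_{1/r}(L^*)}.$$

The sets in the numerators partition $L'^*+ku$. The point $ku$ belongs to the set with $\lambda=k\xi$, and its weight is $e^{-\pi k^2r^2|u|^2}$.

Since $|ku|\le\sqrt N/r$, every other point has length at least $7\sqrt N/r$. By Lemma B.1 their total weight is at most $2^{-11N}$, and the denominator lies in $[1,1+2^{-11N}]$. This gives (A.4). □

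Let $H$ be the smallest integer with $(q/(2d))^H\ge32N$. Since $q>4d^2$,

$$q^H\le q\,(32N)^{\log q/\log(q/(2d))}=o(N^2). \tag{A.8}$$

**PROPOSITION A.3.** *Suppose that we are given $N$ independent vectors of $\Lambda$ of length at most $\ell$, where $\ell\ge q^H\lambda_N(\Lambda)$, and that the input has length polynomial in $N$. Then a quantum circuit of size $n^{2t+3+o(1)}$ finds $N$ independent vectors of $\Lambda$ of length at most $\ell/2$, with probability at least $1-2^{-N/2}$.*

PROOF. *Step 1: a tower of lattices.* By (F2), compute a basis of $\Lambda$ whose Gram–Schmidt vectors have length at most $\ell$. Divide it into $d$ consecutive groups $b_{i,1},\dots,b_{i,N/d}$. Define

$$c_{i,0}=0,\qquad c_{i,l}=q^{-H}(b_{i,l}+c_{i,l-1}),\quad 1\le l\le N/d.$$

The $c_{i,l}$ with $l\ge1$ form a basis of a lattice $\Lambda_0\supset\Lambda$. Their Gram–Schmidt vectors are those of the original basis divided by $q^H$. In particular $[\Lambda_0:\Lambda]=q^{HN}$.

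Define a linear map $A$ by $Ac_{i,l}=q^{H(N/d-l)}e_i$ for $l\ge1$. Then $A\Lambda_0=\mathbb Z^d$. Put

$$\Lambda_j=\{w\in\Lambda_0:\ Aw\in Q^j\mathbb Z^d\},\qquad 0\le j\le H.$$

We have $Ab_{i,1}=Q^He_i$ and $Ab_{i,l}=0$ for $l\ge2$, so $\Lambda\subset\Lambda_H$. Both lattices have index $Q^{Hd}=q^{HN}$ in $\Lambda_0$, and hence $\Lambda_H=\Lambda$. Each pair $\Lambda_j\supset\Lambda_{j+1}$ has the form required in Lemma A.6, with the matrix $A_j=Q^{-j}A$.

Put

$$r_j=8\sqrt N\,\ell\,q^{-H}(2d)^j,\qquad \delta_j=2\sqrt N/r_j.$$

Since $\Lambda_i^*\subset\Lambda^*$ and $\lambda_1(\Lambda^*)\ge1/\lambda_N(\Lambda)$, we have

$$r_j\lambda_1(\Lambda_i^*)\ge8\sqrt N\quad\text{for all }i,j,\qquad\qquad \delta_{j+1}=\frac{\sqrt N}{dr_j}. \tag{A.9}$$

*Step 2: decoding.* Suppose for the moment that we have independent lists $\mathscr W_0,\dots,\mathscr W_H$. The list $\mathscr W_j$ consists of $n^{1+o(1)}$ independent draws from $D_{\Lambda_j,r_j}$, together with random bits for Proposition A.2.

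Let $y\in\Lambda_j^*+u$, where $j\ge1$ and $|u|\le\delta_j$. By (A.9), Lemma A.6 and Proposition A.2, the list $\mathscr W_{j-1}$ allows us to find the $\xi\in\{0,\dots,Q-1\}^d$ for which

$$y-A_{j-1}^\top\xi/Q\in\Lambda_{j-1}^*+u.$$

As $\delta_j\le\delta_{j-1}$, we can continue down to $\Lambda_0^*$. There (F4) recovers $u$, because $\delta_0=q^H/(4\ell)$. We have thus found the point of $\Lambda_j^*$ nearest to $y$, using only $\mathscr W_0,\dots,\mathscr W_{j-1}$ and $n^{2t+2+o(1)}$ gates.

For fixed $y$ the correct intermediate points are not random, so the probability of error is at most $H2^{-p(N)}$. Choose $p$ large enough for a union bound over $j$ and over all the points required by Lemma B.2 for $(\Lambda_j,r_j)$. With probability at least $1-2^{-N}$, the lists then define deterministic decoders that are correct at all those points.

*Step 3: producing the lists.* Generate $\mathscr W_0$ by (F3). Given $\mathscr W_0,\dots,\mathscr W_{j-1}$, generate $\mathscr W_j$ by independent applications of Lemma B.2 with the decoder for $\Lambda_j^*$.

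Suppose that the earlier lists agree with the ideal lists of Step 2 and that their decoder is correct. Then the new list can be coupled with its ideal version, except with probability $n^{1+o(1)}2^{-5N}$. By induction and (A.3), all lists agree with the ideal ones with probability at least $1-2^{1-N}$. The total number of gates is

$$H\,n^{1+o(1)}\,n^{2t+2+o(1)}=n^{2t+3+o(1)}.$$

*Step 4: the output.* Take $N^2$ draws from $D_{\Lambda,r_H}$. By Lemma B.1, except with probability $N^22^{-12N}$, all of them have length at most

$$2r_H\sqrt N=16N\ell\,(2d/q)^H\le\ell/2.$$

Let $E$ be a proper subspace of $\mathbb R^N$. Choose $v\in\Lambda\setminus E$ with $|v|\le\lambda_N(\Lambda)\le r_H/8$. Then

$$\rho_{r_H}(x+v)+\rho_{r_H}(x-v)\ge2\rho_{r_H}(v)\rho_{r_H}(x)\ge\rho_{r_H}(x).$$

Summing over $x\in\Lambda\cap E$ shows that $D_{\Lambda,r_H}(E)\le1/2$. Thus each group of $N$ draws enlarges a proper span except with probability $2^{-N}$. The $N^2$ draws therefore span $\mathbb R^N$ with probability at least $1-N2^{-N}$. □

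To finish the proof of Theorem 4.4, start from the basis given by (F1). Run the circuit of Proposition A.3 $N$ times, replacing the current vectors whenever it returns $N$ independent lattice vectors of at most half their maximal length. With probability $1-o(1)$, the final vectors have length at most $q^H\lambda_N(\Lambda)$.

If the rank is not divisible by $d$, first replace $\Lambda$ by $\Lambda\oplus\mathbb Z^i$ with a suitable $i<d$. This leaves the last successive minimum unchanged, since $\Lambda$ is an integer lattice. At the end, project the vectors back and extract an independent subset.

By (A.8) and (A.3), we have solved the problem of Assumption 4 with a uniform family of circuits of size $O(2^{\omega N})$. This contradiction proves the theorem. □

## APPENDIX B

## Some facts about lattices

All lattices have full rank in $\mathbb R^N$. The dual of $L$ is $L^*=\{v:v^\top w\in\mathbb Z\text{ for all }w\in L\}$. A nonzero dual vector has a nonzero integer product with one of any $N$ independent vectors of $L$, so $\lambda_1(L^*)\lambda_N(L)\ge1$.

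Put $\rho_r(x)=\exp(-\pi|x|^2/r^2)$ and $\rho_r(S)=\sum_{x\in S}\rho_r(x)$. Let $D_{L,r}$ be the law on $L$ proportional to $\rho_r$. Poisson summation gives

$$\sum_{w\in L}\rho_r(w)\,\mathbf e(w^\top y)=\frac{r^N}{\det L}\,\rho_{1/r}(L^*+y). \tag{B.1}$$

We use four known polynomial-time algorithms.

**(F1)** One can compute a basis of $L$ whose vectors have length at most $2^N\lambda_N(L)$ [Lenstra, Lenstra and Lovász (1982)].

**(F2)** From a basis of $L$ and $N$ independent vectors of $L$ of length at most $\ell$, one can compute a basis whose Gram–Schmidt vectors have length at most $\ell$ [Micciancio and Goldwasser (2002), Lemma 7.1].

**(F3)** From a basis with Gram–Schmidt lengths at most $\ell$, one can sample from $D_{L,r}$ for any $r\ge\ell\sqrt{\log(2N+4)/\pi}$ [Brakerski, Langlois, Peikert, Regev and Stehlé (2013), Lemma 2.3]. We need only accuracy $2^{-5N}$ in total variation.

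**(F4)** From such a basis, one can find the point of $L^*$ nearest to $y$ whenever its distance from $y$ is less than $1/(2\ell)$. This is the nearest plane algorithm of Babai (1986), applied to the reversed dual basis, whose Gram–Schmidt lengths are at least $1/\ell$.

The first lemma is a form of the inequalities of Banaszczyk (1993).

**LEMMA B.1.** *For $c\ge1$ and every $u$, we have $\rho_{cr}(L+u)\le c^N\rho_r(L)$. The points of $L+u$ of length at least $2r\sqrt N$ have total $\rho_r$-weight at most $2^{-12N}\rho_r(L)$. If $\lambda_1(L)\ge2r\sqrt N$, then $\rho_r(L)\le1+2^{-11N}$.*

PROOF. By (B.1) applied to $L^*$,

$$\rho_{cr}(L+u)\le\frac{(cr)^N}{\det L}\,\rho_{1/(cr)}(L^*)\le\frac{(cr)^N}{\det L}\,\rho_{1/r}(L^*)=c^N\rho_r(L).$$

For $|x|\ge2r\sqrt N$ we have $\rho_r(x)\le e^{-3\pi N}\rho_{2r}(x)$. Since $2e^{-3\pi}<2^{-12}$, the second claim follows from the first. The third follows from the second with $u=0$. □

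The second lemma is Lemma 3.14 of Regev (2009), with a larger decoding radius in exchange for an explicit error bound. We repeat his argument to verify that bound.

**LEMMA B.2.** *Let $L\subset\mathbb Q^N$ and $r$ be described by polynomially many bits, let $r\lambda_1(L^*)\ge8\sqrt N$, and let $N$ be large. There is a set of points, depending only on $L$ and $r$, each described by polynomially many bits and lying within $2\sqrt N/r$ of $L^*$, with the following property. If a deterministic circuit of size $S$ returns the nearest point of $L^*$ for each of them, then a quantum circuit of size $O(S)+N^{O(1)}$ samples from a law within $2^{-5N}$ of $D_{L,r}$ in total variation.*

PROOF. We begin with a truncation bound. Let $K\subset K'$ be lattices with $\lambda_1(K)>2\sigma\sqrt{8N}$. For $y\in K'/K$, put $\Theta(y)=\rho_\sigma(K+y)$. Let $\Theta_0(y)$ be the part of this sum over points of length at most $\sigma\sqrt{8N}$. It has at most one term. Lemma B.1 gives

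$$\max(\Theta-\Theta_0)\le2^{1-12N},\qquad \sum(\Theta-\Theta_0)\le2^{-12N}\rho_\sigma(K'),$$

$$\sum\Theta^2\ge\rho_{\sigma/\sqrt2}(K')\ge2^{-N/2}\rho_\sigma(K').$$

Therefore

$$\|\Theta-\Theta_0\|_2\le2^{-11N}\|\Theta\|_2. \tag{B.2}$$

After rescaling, assume that $L\subset\mathbb Z^N$. Let $R$ be the smallest multiple of $\det L$ exceeding $8r\sqrt N$. Then $R\mathbb Z^N\subset L$ and $\mathbb Z^N\subset L^*\subset R^{-1}\mathbb Z^N$. The required points are those of $R^{-1}\mathbb Z^N\cap[0,1)^N$ that lie within $2\sqrt N/r$ of $L^*$.

Put $\sigma=1/(\sqrt2\,r)$, so that $\sigma\sqrt{8N}=2\sqrt N/r$. Prepare the state proportional to

$$\sum_{v\in L^*/\mathbb Z^N}\ \sum_{u\in R^{-1}\mathbb Z^N,\ |u|\le\sigma\sqrt{8N}}\rho_\sigma(u)\,|u\rangle\,|v+u\bmod\mathbb Z^N\rangle .$$

This takes polynomially many gates for accuracy $O(2^{-6N})$. Indeed, one-dimensional Gaussian states can be prepared to exponential accuracy [Regev (2009), proof of Lemma 3.12], and Lemma B.1 controls the restriction of their product to the ball.

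The given circuit computes $u$ from the second register. Running it reversibly, we erase the first register. By (B.2) with $K=L^*$ and $K'=R^{-1}\mathbb Z^N$, the remaining state is within $O(2^{-6N})$ of the state with amplitudes proportional to $\rho_\sigma(L^*+y)$.

Apply the Fourier transform of the group $R^{-1}\mathbb Z^N/\mathbb Z^N$, which can be done to exponential accuracy with polynomially many gates [Kitaev (1995)]. By (B.1), the resulting amplitudes are proportional to $\rho_{\sqrt2r}(w+R\mathbb Z^N)$ for $w\in L/R\mathbb Z^N$, and vanish elsewhere.

Now use (B.2) with $K=R\mathbb Z^N$, $K'=L$ and width $\sqrt2\,r$. The state is within $O(2^{-6N})$ of the one proportional to

$$\sum_{w\in L,\ |w|\le4r\sqrt N}\rho_{\sqrt2r}(w)\,|w\bmod R\rangle .$$

Measure it and return the shortest representative modulo $R\mathbb Z^N$. Since $\rho_{\sqrt2r}^2=\rho_r$, Lemma B.1 shows that the law of the outcome is within $O(2^{-6N})$ of $D_{L,r}$. □
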